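# NUMERICALLY STABLE ALGEBRAIC-GEOMETRY CODES FOR COMPRESSED SENSING AND CODED COMPUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reed-Solomon codes over the real or complex numbers give explicit measurements and algebraic decoders, but at constant rate they can amplify noise exponentially in the length $N$. We show that this is avoided on curves built from expander graphs. For every genus $3\le g\le N/3$ we construct, in polynomial time, real algebraic-geometry codes of dimensions $K=2(g-1),3(g-1),\dots$ that multiply coordinatewise as Reed-Solomon codes do. Any $K+g$ coordinates determine a codeword with noise amplification $g^{O(N/g)}$, which is polynomial in $N$ when $g$ is proportional to $N$. No complex curve does better, apart from the constant in the exponent, when the rate and the erased fraction are bounded below and $g$ is at most a small multiple of $N$. As applications, every $s$-sparse signal is recovered from $2s+O(g)$ explicit measurements with amplification $g^{O(N/g)}$. Lagrange coded computing of polynomials of fixed degree works over the reals with polynomial amplification, at the cost of $\varepsilon N$ extra workers for any fixed $\varepsilon>0$.

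***Index Terms*—** Compressed sensing, algebraic-geometry codes, numerical stability, expander graphs, coded computing.

## 1. INTRODUCTION

Let $x\in\mathbb C^N$ have at most $s$ nonzero entries, and let $\Phi$ be a parity-check matrix of a linear code. Recovering $x$ from $y=\Phi x$ is a decoding problem. For a Reed-Solomon (RS) code, $2s$ measurements suffice. Parvaresh and Hassibi [14] used this correspondence, together with the Coppersmith-Sudan decoder [6], to obtain high thresholds for random block sparse signals. They left the behavior under noise to simulation.

The right measure of that behavior is the *height* of the code, introduced by Roth [17]. Write $|c|_{(1)}\ge\dots\ge|c|_{(N)}$ for the sorted absolute values of a vector. The $m$-height of a linear code $A$ is

$$h_m(A)=\sup_{c\in A\setminus\{0\}}\frac{|c|_{(1)}}{|c|_{(m+1)}}.\tag{1}$$

It is finite exactly when the minimum distance exceeds $m$, and it is the worst-case condition number for filling in $m$ erasures. When the dimension and $m$ are proportional to $N$, RS codes have exponential height, reflecting the ill conditioning of Vandermonde matrices [12, 13].

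Can one keep the algebra and lose the instability? The algebra in question is multiplication: a coordinatewise product of RS codewords lies in an RS code whose degree is the sum of the degrees. Error-locator decoding rests on this property, and so does list decoding, including the recent algorithms that reach capacity in exact arithmetic [2, 10]. The known ways to gain stability give it up. Random real codes [5] have no useful products. Convex decoding stops well short of $s=M/2$, where $M$ is the number of measurements [7].

The same obstacle appears in coded computing, where the products are the computation itself. Lagrange coded computing [22] evaluates a polynomial on encoded data and tolerates missing, false and colluding workers. Its real and complex versions [9, 16, 19] inherit the conditioning of Vandermonde matrices. The bounds in [9, 16] have the form $N^{O(u)}$ for $u$ missing workers, and so are polynomial only for bounded $u$.

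Over finite fields, RS codes have a different defect: the alphabet must grow with the length. The remedy of Goppa and of Tsfasman, Vlăduţ and Zink is to pass to curves of large genus with many rational points [21]. We show that a change of curve also cures numerical instability. The property needed over $\mathbb C$ is a spectral gap for the Laplacian.

### 1.1. Contributions

Fix $2\le n\le N$ and put $\kappa=n^{CN/n}$, where $C$ is an absolute constant. On an explicit curve of genus $n+1$ we construct nested codes $A_k$ of length $N$, for $3\le k<N/n$, with real bases and the following properties (Theorem 1).

* The dimension of $A_k$ is $(k-1)n$, and $A_k*A_l\subseteq A_{k+l}$, where $*$ is the coordinatewise product.
* Any $kn+1$ coordinates determine a word of $A_k$, with amplification at most $\kappa$. This is exactly the number of coordinates in Goppa's bound.
* Any values on fewer than $(k-2)n$ coordinates extend to a word of $A_k$, with amplification at most $\kappa$.

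For $n=\lceil\varepsilon N\rceil$ we have $\kappa=N^{O(1/\varepsilon)}$. We know of no earlier family with the product property that has polynomial height at a constant fraction of erasures and lies within $\varepsilon N$ of the Singleton bound.

The value of $\kappa$ is the true answer. Suppose that the rate and the erased fraction are bounded below, and that $g$ is at most a small multiple of $N$. Then every algebraic-geometry code of genus $g\ge2$ over $\mathbb C$ has height $g^{\Omega(N/g)}$, whatever the curve, the points and the column multipliers (Theorem 3). A matching bound holds for every nested family with the first property above.

The error-locator decoder is stable on these codes (Theorem 2). It recovers all $s$-sparse signals from at most $2s+6n$ measurements with amplification $O(\kappa^3)$. The codes also give a stable form of Lagrange coded computing (Theorem 4).

We treat only unique decoding, and we have not optimized $C$. The amplification is polynomial only when $n$ is proportional to $N$, so the sparse recovery result is of most interest when $s$ is also proportional to $N$.

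Several ingredients are classical. The curves come from Schottky's gluing construction, and the transfer of a spectral gap from graphs to surfaces is due to Buser and Brooks [3, 4]. Spectral gaps have been used to bound Green's functions [11] and gonality [8]. The decoder is that of [15, 20], with a kernel vector replaced by a singular vector as in [14]. The new step is Lemma 4, a quantitative form of the statement that a function has no more zeros than poles.

## 2. THE MEASUREMENT MATRIX

Implied constants are absolute unless stated otherwise. We will use $N\le n^{2N/n}$ to absorb powers of $N$ into $\kappa$.

Choose permutations $\sigma_1,\sigma_2$ of $\{1,\dots,n\}$ such that

$$\sum_v|m_v|^2\le O(1)\sum_v\sum_{a=1,2}|m_v-m_{\sigma_av}|^2\quad\text{whenever }\sum_vm_v=0.\tag{2}$$

They can be found in polynomial time. Alon [1] constructs, for all large $n$, a 4-regular graph on $n$ vertices whose second eigenvalue is at most $3.6$. Orient it along an Euler tour and split the arcs into two permutations by bipartite matching. For the finitely many remaining $n$, use a cycle. Put $\sigma_{-a}=\sigma_a^{-1}$.

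For $a\in\{\pm1,\pm2\}$ let $z_a=100a$. Let $F$ be the Riemann sphere with the four open discs $|z-z_a|<1$ removed. Take $n$ copies $F_1,\dots,F_n$ and glue

$$z_a+w\in F_v\quad\text{to}\quad z_{-a}+1/w\in F_{\sigma_av},\qquad|w|=1.\tag{3}$$

Using $w$ as a coordinate across each seam, we get a compact connected Riemann surface $X$. Its Euler characteristic is $-2n$, so its genus is $n+1$. One copy of $F$ glued to itself gives a fixed surface $X_0$ of genus two. Forgetting $v$ defines an unramified covering $\pi:X\to X_0$ of degree $n$.

Let $D=\pi^{-1}(\infty)$. Let $L_k$ be the space of meromorphic functions on $X$ with poles of order at most $k$ on $D$ and no other poles. Put $B=\lceil N/n\rceil$. Let $\mathcal D$ consist of the points $t_j=j/B$, $1\le j\le B$, on each of the $n$ copies. Fix $N$ distinct points $P_1,\dots,P_N$ of $\mathcal D$.

**Definition 1.** *For $k\ge3$ set*

$$A_k=\{(f(P_1),\dots,f(P_N)):f\in L_k\}.$$

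*The measurement matrix $\Phi$ has as its rows a real orthonormal basis of $A_k^\perp$.*

Clearly $(1,\dots,1)\in A_k\subseteq A_{k+1}$ and $A_k*A_l\subseteq A_{k+l}$. The next lemma supplies real bases and makes the codes explicit. Write $f_v$ for the restriction of $f$ to $F_v$.

**Lemma 1.** *For $k\ge3$, the space $L_k$ has a basis of $(k-1)n$ functions that are real on the real axis of every copy. Their values on $\mathcal D$ have size $e^{O(k)}$ and can be computed to $p$ bits in time polynomial in $N,k,p$. The coordinates of any $f\in L_k$ in this basis are at most $e^{O(k)}\max_v\max_{|z|=300}|f_v(z)|$ in absolute value.*

*Proof.* By Cauchy's formula we can write, uniquely,

$$f_v(z)=q_v(z)+\sum_a\psi_{v,a}\Big(\frac1{z-z_a}\Big).$$

Here $q_v$ is a polynomial of degree at most $k$, and $\psi_{v,a}$ is holomorphic near the closed unit disc and vanishes at $0$. The function $\chi_{v,a}(w)=f_v(z_a+w)-\psi_{v,a}(1/w)$ extends holomorphically to $|w|<99$. Put $v'=\sigma_av$. Comparing Fourier coefficients on $|w|=1$ shows that the $f_v$ agree along (3) if and only if

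$$\psi_{v',-a}(w)=\chi_{v,a}(w)-\chi_{v,a}(0)\qquad(a=\pm1,\pm2),\tag{4}$$

$$\chi_{v,a}(0)=\chi_{v',-a}(0)\qquad(a=1,2).\tag{5}$$

With $\zeta=z/100$, let

$$\ell_1=-\tfrac16(\zeta^2-4)(\zeta+1),\qquad\ell_2=\tfrac1{12}(\zeta^2-1)(\zeta+2).$$

Then $\ell_a$ equals one at $z_a$ and zero at the other three centers. Also $|\ell_1'(z)|+|\ell_2'(z)|\le0.06$ for $|z|\le201$. Write

$$q_v=q_v^0+\beta_{v,1}\ell_1+\beta_{v,2}\ell_2,\qquad q^0_v(z_1)=q^0_v(z_2)=0.$$

Equation (5) expresses $\beta_{v,a}$ as $q^0_{v'}(z_{-a})$ plus a signed sum of six values of the functions $\psi$, at arguments of modulus at most $1/100$.

For given $q^0$, equations (4) and (5) are therefore an affine fixed-point equation for $(\psi,\beta)$. Give this pair the maximum of all the $|\beta_{v,a}|$ and all the sup norms of the $\psi_{v,a}$ on the unit disc. By the Schwarz lemma, the linear part of the equation has norm at most $6/99+0.06<1/8$. Hence each $q^0$ gives exactly one solution. By (4), its functions $\psi_{v,a}$ are holomorphic for $|w|<99$, so it defines an element of $L_k$.

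For the basis, take $q^0_v=(z-z_1)(z-z_2)z^j$ on one copy, with $0\le j\le k-2$, and zero on the other copies. The solutions have real coefficients. In the fixed-point iteration started at zero, all iterates are bounded by $e^{O(k)}$ on $|w|\le2$. Thus $O(k+p)$ iterations, with Taylor series truncated after $O(k+p)$ terms, give $p$ bits. The last assertion follows from Cauchy's estimate for the coefficients of $q_v$ on the circle $|z|=300$. ∎

## 3. RECOVERY FROM THE MEASUREMENTS

Suppose that $y=\Phi x+w$, where $w$ is noise. As in [14], we form the received vector $r=\Phi^Ty$. Let $\Pi$ be the orthogonal projection onto $A_k$, and let $x_s$ keep the $s$ largest entries of $x$. Then

$$r=c+e+\xi,\qquad c=-\Pi x\in A_k,\quad e=x_s,\quad\xi=x-x_s+\Phi^Tw.\tag{6}$$

So $r$ is a codeword with $s$ errors of arbitrary size and a small perturbation in every coordinate. Given an estimate $\hat c$ of $c$, we output $\hat x=r-\hat c$.

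For use in Section 5, the decoder also allows erasures. It sees $r$ only on a set $R\subseteq\{1,\dots,N\}$. We write $A|_R$ for the restriction of a code to $R$.

---

**Algorithm 1** Stable error-locator decoding

**Input:** A vector $r\in\mathbb C^R$ and integers $k,s$.
**Output:** A codeword $\hat c\in A_k$.

1. **Parameters:** Let $l$ be the least integer with $l\ge3$ and $(l-1)n>s$.
2. **Step 1:** Among $\Lambda\in A_l|_R$ with $\|\Lambda\|_2=1$, find one that minimizes the Euclidean distance from $\Lambda*r$ to $A_{k+l}|_R$.
3. **Step 2:** Obtain $J$ from $R$ by deleting the $ln$ coordinates where $|\Lambda_i|$ is smallest.
4. **Step 3:** Return the $\hat c\in A_k$ that minimizes $\|(\hat c-r)_J\|_2$.

---

Step 1 is a singular value decomposition and Step 3 is a least-squares problem. Once the bases are known, the cost is $O(N^3)$ in the usual operation count of numerical linear algebra. The algorithm does not need to know the noise level.

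## 4. ANALYSIS OF THE ALGORITHM

We write $\log|f|$ as a constant minus a nonnegative potential generated by the zeros of $f$. We then show that this potential cannot be large at more points of $\mathcal D$ than there are zeros.

Give $X_0$ its conformal metric of constant negative curvature and area one, and pull it back to $X$. Then $X$ has area $n$. Let $\Delta$ be the Laplace-Beltrami operator, with $-\Delta\ge0$.

**Lemma 2.** *The smallest positive eigenvalue of $-\Delta$ on $X$ is at least an absolute constant $\lambda>0$.*

*Proof.* Let $\phi$ be smooth with mean zero. Let $m_v$ be its mean on $F_v$, and let $\mathcal E_v=\int_{F_v}|\nabla\phi|^2$. The Poincaré inequality on the fixed domain $F$ gives $\int_{F_v}|\phi-m_v|^2=O(\mathcal E_v)$. By the trace inequality, the mean of $\phi$ on each boundary circle of $F_v$ is within $O(\mathcal E_v^{1/2})$ of $m_v$. Hence $|m_v-m_{\sigma_av}|^2=O(\mathcal E_v+\mathcal E_{\sigma_av})$. Now (2) gives $\int_X|\phi|^2=O(\sum_v\mathcal E_v)$. ∎

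**The potential.** We use standard facts about heat kernels on compact surfaces [4]. The heat kernel $H_\tau(P,Q)$ of $X$ is positive and symmetric, and it has integral one in each variable. Its sum over a fiber $Q\in\pi^{-1}(Q_0)$ is the heat kernel $H^0_\tau(\pi P,Q_0)$ of $X_0$. In particular $H_1(P,P)=O(1)$. The eigenfunction expansion and the Cauchy-Schwarz inequality then give

$$|H_\tau(P,Q)-1/n|=O(e^{-\lambda(\tau-1)})\qquad(\tau\ge1).$$

Put $T=1+\lambda^{-1}\log n$, and define

$$G=2\pi\int_0^\infty(H_\tau-1/n)\,d\tau,\qquad W=2\pi\int_0^TH_\tau\,d\tau\ge0.$$

Thus $G$ is the Green's function, with $-\Delta_QG(P,Q)=2\pi(\delta_P-1/n)$, and

$$G=W-2\pi T/n+O(1/n).\tag{7}$$

The fiber sums of $G$ give the Green's function $G^0$ of $X_0$. On this fixed surface, $G^0(P,Q)=\log^+(1/\operatorname{dist}(P,Q))+O(1)$.

Let $E$ be a divisor on $X_0$. Let $f\ne0$ be meromorphic on $X$ with $\operatorname{div}f=Z-\pi^*E$, where $Z\ge0$. Then $\deg Z=n\deg E$. Since $\Delta\log|f|=2\pi\operatorname{div}f$, the function $\log|f|+\sum_Q\operatorname{ord}_Q(f)G(\cdot,Q)$ is harmonic, and hence constant. By (7) there is a constant $\gamma_f$ such that

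$$\log|f(P)|=\gamma_f-U_Z(P)+\sum_{Q_0}E(Q_0)\,G^0(\pi P,Q_0)+O(\deg E),\tag{8}$$

where

$$U_Z(P)=\sum_{Q\in Z}W(P,Q)\ge0.$$

Sums over $Z$ count multiplicities.

**The evaluation points.** Fix $r_0\le1/2$ below the injectivity radius of $X_0$. The set $\mathcal D$ has three properties.

* **(P1)** Every point of $X$ is within distance $O(1)$ of $\mathcal D$.
* **(P2)** Every ball of radius $O(1)$ contains $O(B)$ points of $\mathcal D$.
* **(P3)** For $P\in\mathcal D$ and $\rho\le2$, at most $O(B\rho)$ *other* points of $\mathcal D$ lie within distance $\rho$ of $P$.

For (P1), lift a path from $X_0$. For (P2), note that $\mathcal D$ is a union of $B$ fibers and that each fiber is $2r_0$-separated. A ball in $X$ has area no larger than a ball of the same radius in the universal cover, so it contains $O(1)$ points of each fiber. For (P3), a sufficiently small ball about $P$ lies in the chart $|z|<2$ of one copy, where the points have spacing $1/B$. Larger balls are covered by (P2).

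**Lemma 3.** *Let $P\in X$ and let $Y$ be a finite subset of $X$. Suppose that every unit ball contains $O(B)$ points of $Y$. Suppose also that, for $0<\rho\le1$, at most $O(B\rho)$ points of $Y$ lie within distance $\rho$ of $P$. Then $\sum_{Q\in Y}W(P,Q)=O(BT)$.*

*Proof.* The heat equation gives

$$\Delta_QW(P,Q)=2\pi(H_T(P,Q)-\delta_P)\ge-2\pi\delta_P.$$

Let $\mathcal B_Q$ be the disc of radius $r_0$ about $Q$. Identify it conformally with $|\zeta|<1$, with $Q$ at the origin. Lengths and areas change by bounded factors.

If $P\notin\mathcal B_Q$, then $W(P,\cdot)$ is subharmonic on $\mathcal B_Q$. If $P\in\mathcal B_Q$, then $W(P,\cdot)+\log|\zeta-\zeta(P)|$ is subharmonic there. In both cases the mean value inequality gives

$$W(P,Q)\le O(1)\int_{\mathcal B_Q}W(P,\cdot)+\mathbf 1_{\{P\in\mathcal B_Q\}}\Big(\log\frac1{\operatorname{dist}(P,Q)}+O(1)\Big).$$

Sum over $Q\in Y$. Each point of $X$ lies in $O(B)$ of the discs, and $\int_XW(P,\cdot)=2\pi T$. So the first terms add up to $O(BT)$. The second terms add up to at most $O(B)+\int_0^1O(B\rho)\,d\rho/\rho=O(B)$. ∎

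**Lemma 4.** *Let $Z$ be an effective divisor on $X$, and let $S\subseteq\mathcal D$ satisfy $|S|>\deg Z$. Then $U_Z(P)=O(BT)$ for some $P\in S$.*

*Proof.* For each $Q\in Z$, let $\nu(Q)$ be a nearest point of $\mathcal D$. Split $Z=Z_1+Z_2$, where $Z_1$ contains exactly one preimage, with multiplicity one, of each point of $\nu(Z)$. Let $S'=S\setminus\nu(Z)$. Then

$$|S'|>\deg Z-\deg Z_1=\deg Z_2.\tag{9}$$

If $P\in S'$ and $Q\in Z$ are within distance $\rho$, then $P$ and $\nu(Q)$ are distinct points of $\mathcal D$ within distance $2\rho$. We use this observation twice.

First fix $P\in S'$. The map $\nu$ is injective on $Z_1$ and, by (P1), moves points by $O(1)$. By (P2), every unit ball contains $O(B)$ points of $Z_1$. By the observation and (P3), at most $O(B\rho)$ of them lie within $\rho$ of $P$. Lemma 3 gives

$$\sum_{Q\in Z_1}W(P,Q)=O(BT).$$

Next fix $Q\in Z_2$. By (P2), every unit ball contains $O(B)$ points of $S'$. By the observation and (P3), applied at $\nu(Q)$, at most $O(B\rho)$ of them lie within $\rho$ of $Q$. Lemma 3 and the symmetry of $W$ give

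$$\sum_{P\in S'}W(P,Q)=O(BT).$$

Adding these estimates, we get $\sum_{P\in S'}U_Z(P)=O(BT)\,(|S'|+\deg Z_2)$. By (9), the average of $U_Z$ over $S'$ is $O(BT)$. ∎

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for $n\ge2$ and $3\le k<N/n$, with $\kappa=n^{CN/n}$.*

(i) *The code $A_k$ has dimension $(k-1)n$. Real orthonormal bases of $A_k$ and $A_k^\perp$ can be computed to $p$ bits in time polynomial in $N$ and $p$.*

(ii) *If $|S|>kn$ and $c\in A_k$, then $\|c\|_2\le\kappa\max_{i\in S}|c_i|$. In particular, $h_{N-kn-1}(A_k)\le\kappa$.*

(iii) *If $|S|<(k-2)n$ and $b\in\mathbb C^S$, then some $c\in A_k$ satisfies $c_S=b$ and $\|c\|_2\le\kappa\|b\|_2$. If $b$ is real, $c$ can be taken real.*

*Proof.* Note that $k<B$ and $BT=O((N/n)\log n)$.

(ii) Let $f\in L_k$ be nonzero. Apply (8) with $E=k\cdot\infty$, so that $\deg Z=kn$. At every point $P$ with $|z|\le300$, on any copy, the term involving $G^0$ is $O(k)$. Hence

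$$\log|f(P)|=\gamma_f-U_Z(P)+O(B)$$

at all such points. The left side is always at most $\gamma_f+O(B)$. By Lemma 4, it is at least $\gamma_f-O(BT)$ at some point of $S$. Therefore

$$\max_v\max_{z\in F,\ |z|\le300}|f_v(z)|\le e^{O(BT)}\max_{i\in S}|f(P_i)|.\tag{10}$$

Absorbing a factor $\sqrt N$ gives (ii).

(i) By (10), evaluation is injective on $L_k$, and Lemma 1 gives the dimension. By (10) and the last assertion of Lemma 1, the generator matrix formed from that basis has smallest singular value at least $e^{-O(BT)}/N$. This is $e^{-O(N)}$, and the entries are at most $e^{O(N)}$. Gram-Schmidt orthogonalization with polynomially many bits therefore gives a basis of $A_k$. To complete it to a basis of $\mathbb R^N$, repeatedly adjoin a coordinate vector at distance at least $1/(2\sqrt N)$ from the current span.

(iii) It suffices to treat the code $A$ obtained by evaluating $L_k$ on all of $\mathcal D$, since we can delete coordinates afterwards. Consider the meromorphic differentials $\theta$ on $X$ with $\operatorname{div}\theta\ge kD-\mathcal D$.

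By Riemann-Roch they form a space of dimension $(B-k+1)n$. The map to the vector of residues $\varrho=(\operatorname{Res}_P\theta)_{P\in\mathcal D}$ is injective, because a nonzero holomorphic differential has only $2n<kn$ zeros. By the residue theorem, $\sum_P\varrho_Pf(P)=0$ for all $f\in L_k$. Comparing dimensions shows that the residue vectors form the whole dual code $A^\perp$.

Fix a holomorphic differential $\theta_0$ on $X_0$ with no zero on the segment $[0,1]$. One exists because two independent holomorphic differentials on $X_0$ have no common zero, and their ratio cannot map a segment onto the sphere. For $\theta\neq0$, apply (8) to $f=\theta/\pi^*\theta_0$, with

$$E=\sum_{j=1}^Bt_j+\operatorname{div}\theta_0-k\cdot\infty.$$

Here $Z=\operatorname{div}\theta-kD+\mathcal D$ has degree $(B-k+2)n$.

Let the argument of (8) tend to a point $P\in\mathcal D$ above $t_j$. The singularity of $G^0(\cdot,t_j)$ accounts for the simple pole. The remaining terms involving $G^0$ total $O(B)$, since $\sum_{j'\ne j}\log(B/|j-j'|)=O(B)$. We obtain

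$$\log|\varrho_P|=\gamma_f-U_Z(P)+O(B)\qquad(P\in\mathcal D).$$

The complement $S^c=\mathcal D\setminus S$ has more than $\deg Z$ points. As in (ii), Lemma 4 gives

$$\|\varrho\|_2\le e^{O(BT)}\|\varrho_{S^c}\|_2\qquad(\varrho\in A^\perp).$$

So $\varrho_{S^c}\mapsto-\sum_{P\in S}\varrho_Pb_P$ is a well-defined linear functional of norm at most $e^{O(BT)}\|b\|_2$. Represent it by a vector $c_{S^c}$ of the same norm, and put $c_S=b$. Then $c$ annihilates $A^\perp$, so $c\in A$. For real $b$, take the real part. ∎

**Theorem 2.** *Let $k\ge3$ and $|R|>kn+2s+3n$. Suppose that $r=c_R+e+\xi$, where $c\in A_k$ and $e$ has at most $s$ nonzero entries. Then Algorithm 1 returns $\hat c$ with*

$$\|\hat c-c\|_2\le5\kappa^3\|\xi\|_2.$$

*Consequently, for all $s$ and $2\le n\le N$, there is an explicit real matrix $\Phi$ with $M\le2s+6n$ orthonormal rows such that, for all $x$ and $w$, the estimate computed from $y=\Phi x+w$ satisfies*

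$$\|\hat x-x\|_2\le6\kappa^3\big(\|x-x_s\|_2+\|w\|_2\big).\tag{11}$$

*Proof.* Put $\epsilon=\|\xi\|_2$. We have $ln\le s+3n$, and so $|R|-s>(k+l)n$.

The space $A_l|_R$ has dimension $(l-1)n>s$. It therefore contains a unit vector $\Lambda_0$ that vanishes on the support of $e$. The vector $\Lambda_0*r=\Lambda_0*c_R+\Lambda_0*\xi$ is within $\epsilon$ of $A_{k+l}|_R$. Hence the same is true of $\Lambda*r$, and we can write

$$\Lambda*e=a_R+\xi',\qquad a\in A_{k+l},\quad\|\xi'\|_2\le2\epsilon.$$

On the more than $(k+l)n$ coordinates of $R$ where $e$ vanishes, $|a_i|\le2\epsilon$. Theorem 1(ii) gives $\|a\|_2\le2\kappa\epsilon$, and so $\|\Lambda*e\|_2\le4\kappa\epsilon$.

Now apply Theorem 1(ii) to $\Lambda$ on its $ln+1$ smallest coordinates. It shows that $|\Lambda_i|\ge1/\kappa$ for every $i\in J$. Thus $\|e_J\|_2\le4\kappa^2\epsilon$. The vector $(\hat c-c)_J$ is an orthogonal projection of $(e+\xi)_J$, so its norm is at most $5\kappa^2\epsilon$. Since $|J|>kn$, a third application of Theorem 1(ii) proves the first claim.

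If $N\le2s+6n$, take $\Phi$ to be the identity. Otherwise take the largest $k$ with $N>kn+2s+3n$. Then $k\ge3$ and $M=N-(k-1)n\le2s+5n$. Apply the first claim to (6), and use $\hat x-x=c-\hat c+\Phi^Tw$. ∎

**Remark.** With $n=\lceil\varepsilon N\rceil$, the number of measurements is within $O(\varepsilon N)$ of the minimum $2s$, and the amplification is $N^{O(1/\varepsilon)}$. With $n=\lceil N/\log N\rceil$, it is $2s+o(N)$, and the amplification is $e^{O(\log^2N)}$. The operation count is $O(N^3)$ in both cases.

## 5. ROBUSTNESS TO NOISE

We first show that Theorem 1 cannot be improved beyond the constant in the exponent. The obstruction is multiplication itself: a large subspace contains a peaked vector, and taking powers sharpens the peak.

**Lemma 5.** *Let $V\subseteq\mathbb C^N$ have dimension at least $u\ge1$, and let $j\ge1$. Suppose that for every $v\in V$, the code $A$ contains a word whose entries have absolute values $|v_i|^j$. Then*

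$$h_m(A)\ge\big(u(m+1)/N\big)^{j/2}.$$

*Proof.* The orthogonal projection onto $V$ has trace at least $u$, so one of its diagonal entries is at least $u/N$. The corresponding column, normalized, is a unit vector $v\in V$ with $|v|_{(1)}^2\ge u/N$. Every unit vector satisfies $|v|_{(m+1)}^2\le1/(m+1)$. Now use (1). ∎

**Theorem 3.** *Let $0<\eta\le1/2$, and let $Y$ be any compact Riemann surface of genus $g$ with $g+2\le\eta^2N/8$. Let $E$ be a divisor with $\eta N\le\deg E<N$, and let $L(E)$ be its Riemann-Roch space. Choose distinct points $Q_1,\dots,Q_N$ outside the support of $E$ and nonzero numbers $\mu_i$. Then the code $A=\{(\mu_if(Q_i))_i:f\in L(E)\}$ satisfies*

$$h_m(A)\ge(g+2)^{\eta^2N/(16(g+2))}\qquad\text{whenever }\eta N\le m+1\le N.$$

*Proof.* Let $u=\lceil(g+2)/\eta\rceil$. Choose a divisor $E_0$ of degree $u+g-1\le2(g+2)/\eta$ that avoids the $Q_i$. Riemann's inequality gives $\dim L(E_0)\ge u$. Put

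$$j=\Big\lfloor\frac{\deg E-g}{\deg E_0}\Big\rfloor\ge\Big\lfloor\frac{\eta^2N}{4(g+2)}\Big\rfloor\ge\frac{\eta^2N}{8(g+2)}\ge1.$$

Since $\deg(E-jE_0)\ge g$, there is a nonzero $\phi\in L(E-jE_0)$. For every $f\in L(E_0)$ we have $\phi f^j\in L(E)$. Let $V$ consist of the vectors

$$\big(|\mu_i\phi(Q_i)|^{1/j}f(Q_i)\big)_{i=1}^N,\qquad f\in L(E_0).$$

A nonzero element of $L(E)$ cannot vanish at all $N$ points, so $\dim V\ge u$. Lemma 5 applies, and $u(m+1)/N\ge g+2$. ∎

Theorems 1 and 3 together determine the least possible height. Let $3\le g\le\eta^2N/8-2$, and let the degree be a multiple of $g-1$ between $\eta N$ and $(1-\eta)N$. For every $m$ with $\eta N\le m+1\le N-\deg E$, the minimum over all curves and codes is given by

$$\min\ \log h_m=\Theta_\eta\Big(\frac Ng\log g\Big).\tag{12}$$

**Remark.** The lower bound does not depend on having a curve. Take any nested family with $\dim A_k=(k-1)n$ and $A_k*A_l\subseteq A_{k+l}$. Apply Lemma 5 to $V=A_{k_0}$, where $k_0=\lceil2/\eta\rceil$. It gives $h_m(A_k)\ge n^{\lfloor k/k_0\rfloor/2}$ for $k\ge k_0$ and $m+1\ge\eta N$.

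**Remark.** Large genus alone does not give stability. Suppose that $Y$ has a map of degree $q$ to the sphere. In the proof of Theorem 3, take $u=\lceil4/\eta\rceil$ and let $E_0$ be $u-1$ times a fiber of this map. Then $h_m(A)\ge2^{\lfloor\eta^2N/(8q)\rfloor}$. Hyperelliptic curves, for example, are exponentially unstable throughout the range of the theorem.

Finally, we use all three properties of the codes at once. A user wants the values of a real polynomial $\Psi$ of degree at most $d\ge1$ at inputs $x_1,\dots,x_b\in\mathbb R^\nu$. Each of $N$ workers receives one share in $\mathbb R^\nu$ and evaluates $\Psi$ on it. Up to $u$ workers do not answer, up to $s$ answer falsely, and up to $t$ pool their shares. Over a large finite field, Lagrange coded computing [22] succeeds when $N>d(b+t-1)+u+2s$. Write $\|x\|$ for the Euclidean norm of all the inputs together.

**Theorem 4.** *Let $n\ge2$ and $\rho>0$, and suppose that*

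$$N>d(b+t)+u+2s+3(d+1)n.$$

*There is an explicit randomized linear encoding of the inputs into shares $c_1,\dots,c_N$ with the following properties, where $\kappa=n^{O(N/n)}$.*

(i) *Each entry of each share is Gaussian, with mean at most $\kappa\|x\|$ in absolute value and standard deviation at most $\rho$.*

(ii) *If the honest workers return $\Psi(c_i)+\xi_i$, then Algorithm 1 recovers $(\Psi(x_1),\dots,\Psi(x_b))$ with Euclidean error at most $5\kappa^3\|\xi\|_2$.*

(iii) *For any inputs $x,x'$ and any $t$ workers, the two distributions of their shares are within total variation distance $\kappa\|x-x'\|/\rho$.*

*Proof.* We follow the scheme of [22], with the Gaussian masking of [19]. Use the real codes of length $N+b\le2N$, with one coordinate for each worker and $b$ input coordinates. Take the least $k$ with $(k-2)n>b+t$, so that $kn\le b+t+3n$. Let $A^0\subseteq A_k$ consist of the words that vanish on the input coordinates.

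Encode each of the $\nu$ components separately. Take the word of $A_k$ of least norm with the given values on the input coordinates, and add $\rho$ times an independent standard Gaussian vector in $A^0$. Theorem 1(iii) gives (i).

Applying $\Psi$ coordinatewise to the $\nu$ encoded words gives a word of $A_{dk}$. Its input coordinates are the desired values. The set $R$ of answering workers has $|R|\ge N-u>dkn+2s+3n$. Theorem 2 gives (ii).

For (iii), consider one component. By Theorem 1(iii), some $a\in A_k$ equals $x-x'$ on the input coordinates, vanishes at the $t$ workers, and has norm at most $\kappa$ times the norm of that component of $x-x'$. Let $a^0$ be its orthogonal projection onto $A^0$. The two least-norm words differ by $a-a^0$, which equals $-a^0$ at those workers. For them, changing $x'$ to $x$ therefore has the same effect as shifting the mask by $-a^0$. Over all components the shift has norm at most $\kappa\|x-x'\|$. Shifting a standard Gaussian vector by $v$ changes its law by at most $\|v\|_2$ in total variation, which proves (iii). ∎

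For fixed $d$ and $\varepsilon$, take $n=\lceil\varepsilon N/(3d+3)\rceil$. The scheme then uses $\varepsilon N+O(d)$ more workers than the finite-field scheme. For bounded inputs, any inverse-polynomial privacy level is reached with polynomially large shares and polynomial noise amplification. This holds even when $u$, $s$ and $t$ are all proportional to $N$.
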